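# THE DATA-INDEPENDENT COMPLEXITY OF COLUMN GENERATION WITH RANDOM PRICING

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study linear programs with $m$ rows, $n$ columns, arbitrary real data and a known box for the dual variables. The only access to the columns is an oracle that returns a uniformly random column of negative reduced cost. Suppose that $\ln n/\ln m\to\infty$ and $\ln n=o(m^2)$. We give a method, based on Radon points of earlier iterates, that solves the problem exactly with
$$\exp\Big((1+o(1))\sqrt{\ln n\,\ln(m^2/\ln n)}\Big)$$
oracle calls in expectation. In the same range, no method can reduce this exponent by more than a factor of four. In particular, none is polynomial in $m$ and $\ln n$.

We also consider methods that respect every column from the moment it is returned. One of them, Kelley's method, makes $O(m\sqrt{n\ln n})$ calls in expectation. All of them need $n^{1/3-\delta}$ calls in the worst case once $m$ exceeds a suitable power of $\ln n$. The problems used for both lower bounds have repeated columns and very large coefficients.

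**Key words:** Column generation, cutting plane, random pricing, oracle complexity, Radon point.

## 1 INTRODUCTION

We want to solve the pair of linear programs

$$\min\{c^Tx+\|b-Ax\|_1:\ x\ge 0\}\qquad (P)$$

and

$$\max\{b^Ty:\ A^Ty\le c,\ y\in B\},\qquad (D)$$

where $B:=[-1,1]^m$ and $A$ has columns $a_1,\dots,a_n$, not necessarily distinct. The box corresponds to the usual artificial columns. We identify column $j$ with the constraint $a_j^Ty\le c_j$. The columns of negative reduced cost at $y$ form the set

$$V(y):=\{j:\ a_j^Ty>c_j\}.$$

A method knows $m$, $n$ and $b$, and may call a *random pricing oracle* at any $y\in\Re^m$. If $V(y)$ is empty, the oracle says so. Otherwise it chooses $j$ uniformly from $V(y)$, independently of the past, and returns $j$, $a_j$ and $c_j$. The method must find an optimal solution of $(D)$ or recognize that there is none. We count oracle calls, and we look for bounds that depend on $m$ and $n$ only.

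The oracle is suggested by the implementation of Andersen *et al.* (1999). Instead of selecting the most violated columns, their code takes an evenly spaced subsample of all the violated ones. It generated remarkably few columns, in one case 768 out of more than a million, but the only bound given for it was the trivial bound $n$. Sampling is essential to the question. If the oracle may return any violated column, then order $n$ calls are needed even for $m=1$. To see this, take $n/2$ nested intervals, each very short and placed at random in the previous one, and answer with the outermost interval that misses $y$.

The known bounds for cutting plane methods involve the data. Those of Goffin *et al.* (1996), Atkinson and Vaidya (1995) and Vaidya (1996) depend on an inner radius. Frank and Tardos (1987) and Dadush *et al.* (2022) removed the dependence on the objective and the right-hand side, but not on the matrix. The reweighting algorithm of Clarkson (1995) draws a number of columns polynomial in $m$ and $\ln n$ for all data; see also Assadi *et al.* (2019). However, it samples from all the columns, with weights that record the history of each one. Our oracle has no memory and sees only the current point. Such oracles occur in learning theory as random counterexamples (Angluin and Dohrn (2017), Gluch and Urbanke (2021)). The efficient learners there either know the distribution or submit majority votes, and neither is possible here.

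Put $\ell:=\ln n$ and $h:=\ln(m^2/\ell)$. Our main results concern the range

$$\ell/\ln m\to\infty,\qquad \ell=o(m^2).\tag{1.1}$$

We show that in this range $\exp((1+o(1))\sqrt{\ell h})$ calls suffice in expectation, which is $n^{o(1)}$. We also show that every randomized method needs more than $\exp(\frac14\sqrt{\ell h})$ calls in the worst case, however much it computes. For example, the complexity for $n=2^m$ is $\exp(\Theta(\sqrt{m\ln m}))$.

Our method discards columns, and something of this kind is unavoidable. Call a method *cumulative* if each query lies in $B$ and satisfies every constraint returned before it. Examples are the method of Kelley (1960) and the analytic center and center of gravity methods, when cuts are added singly, in their true positions, and never dropped. Kelley's method makes $O(m\sqrt{n\ln n})$ calls in expectation. On the other hand, every cumulative method needs $n^{1/3-\delta}$ calls in the worst case when $n$ is large and $m\ge \ell^{C(\delta)}$. Both lower bounds use repeated columns and very large coefficients, so they do not conflict with bounds that are polynomial in the length of the data.

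Several ingredients are borrowed. The trade between sample size and number of levels is that of the recursive form of Clarkson's algorithm in Chan and Chen (2007), where the columns can be scanned. Iterated Radon points are due to Clarkson *et al.* (1996), and Lemma 2.2 is the $\epsilon$-net argument of Haussler and Welzl (1987). Our hard problems behave like counters, as do those built by Friedmann *et al.* (2011) for particular randomized pivot rules.

Three elementary lemmas are collected in §2. The method is presented and analyzed in §3. The hard problems are constructed in §4, and the general lower bound is derived in §5. Cumulative methods are treated in §6, and §7 contains our conclusions.

**Notation:**

We write $[q]$ for $\{1,\dots,q\}$ and assume $m,n\ge2$. A *restricted master* is the problem $(D)$ with only a subset of the columns. It always includes the box.

## 2 SAMPLES AND RADON POINTS

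**Lemma 2.1** *There are at most $(n+1)^m$ different sets $V(y)$.*

**Proof:** Choose one point $y$ for each set. A small increase of all the $c_j$ leaves these sets unchanged and leaves no chosen point on a hyperplane $a_j^Ty=c_j$. The points then lie in different open cells of an arrangement of at most $n$ hyperplanes. There are at most $\sum_{i\le m}\binom ni\le(n+1)^m$ such cells. □

**Lemma 2.2** *Let $F\subseteq V(z)\neq\emptyset$. Call the oracle $s$ times at $z$, and let $J$ be the set of returned columns that lie in $F$. With probability at least $1-(n+1)^me^{-\lambda}$, every $y$ with $V(y)\cap J=\emptyset$ satisfies*
$$|V(y)\cap F|\le\lambda|V(z)|/s.$$

**Proof:** A fixed subset of $F$ with more than $\lambda|V(z)|/s$ elements is missed by all $s$ calls with probability at most $e^{-\lambda}$. Apply this to the sets $V(y)\cap F$ and use Lemma 2.1. □

By Radon's theorem, any $m+2$ points of $\Re^m$ can be split into two groups whose convex hulls meet. A common point is called a *Radon point*, and is found by solving a linear system.

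**Lemma 2.3** *A constraint violated at a Radon point is violated by at least two of the $m+2$ points.*

**Proof:** It is violated at some point of each group. □

## 3 A COLUMN GENERATION METHOD

### 3.1 Overview

Suppose that we sample the columns violated at a point and make later points satisfy the sample. By Lemma 2.2, the later points violate few of the same columns. Given $m+2$ points with almost disjoint sets of violated columns, Lemma 2.3 produces a point that violates far fewer. We repeat this at $k$ levels, with a single list of $m+2$ points shared by all the levels.

Let $k$ be the least positive integer such that

$$\Big(1+\frac{m+1}{k}\Big)^{k(k-1)/2}>n.\tag{3.1}$$

For $i\in[k]$ define

$$P_i:=\binom{m+1+i}{i},\qquad r_i:=\lceil P_k/P_i\rceil,\qquad s_i:=(m+2)\lambda r_i,$$

where $\lambda:=\lceil m\ln(n+1)+\ln(2kP_k)\rceil$. Put $s_0:=1$.

An entry of the list consists of a point, a *rank* in $[k]$, and a set of stored columns.

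**Algorithm 3.1**

1. Empty the list.
2. Obtain a point $z$ as follows.
   - (a) If the list has fewer than $m+2$ entries, solve the restricted master over all stored columns. If it is infeasible, STOP: so is $(D)$. Otherwise let $z$ be an optimal solution, and give it rank $k$.
   - (b) If the list has $m+2$ entries, let $z$ be a Radon point of their points, and let $i$ be the rank of the last entry. Delete all entries of rank $i$ with their columns, and give $z$ rank $i-1$.
3. Call the oracle $s_{\mathrm{rank}(z)}$ times at $z$. If $V(z)=\emptyset$, STOP: $z$ is optimal.
4. If $z$ has rank 0, go to Step 1.
5. Append $z$ to the list. Store with it those returned columns that are satisfied by all the other points of the list. Go to Step 2.

The ranks along the list are always nondecreasing, so entries are deleted only from its end. We call the work between two executions of Step 1 an *attempt*.

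Both stopping rules are correct. Each restricted master is a relaxation of $(D)$, and each $z$ is a convex combination of optimal solutions of restricted masters. Thus $z\in B$ and $b^Tz$ is at least the optimal value, so $z$ is optimal if it is feasible. In that case one of the restricted masters had the same value as $(D)$, and its primal solution is optimal for $(P)$.

### 3.2 The violated columns at each rank

Let $z_1,z_2,\dots$ be the points of the list in order, and let $J_t$ be the set stored with $z_t$. Define

$$F_t:=V(z_t)\setminus\bigcup_{t'<t}V(z_{t'}).$$

This set does not change while $z_t$ is in the list, and $J_t$ consists of the columns returned at $z_t$ that lie in $F_t$.

**Lemma 3.1** *A column in $J_t$ is violated at no point of the list other than $z_t$. The point computed in Step 2(b) satisfies all columns that are stored at the start of that step.*

**Proof:** The first statement implies the second by Lemma 2.3. We prove the first by induction over the iterations. A new point from Step 2(a) satisfies all stored columns, and so does a new point from Step 2(b), by the second statement. The columns stored with the new point are satisfied by the other points because of Step 5. □

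Define $N_k:=n$ and $N_{i-1}:=N_i/r_i$. Since $P_i/P_{i-1}=1+(m+1)/i$, we have $r_i\ge(1+(m+1)/k)^{k-i}$. Hence (3.1) gives $N_0<1$.

**Lemma 3.2** *Suppose that, throughout an attempt, the conclusion of Lemma 2.2 holds for each appended point $z_t$ with $F=F_t$. Then every point $z$ of rank $i$ has $|V(z)|\le N_i$.*

**Proof:** We use induction over the iterations. Rank $k$ is trivial. Let $z$ be a Radon point of rank $i-1$, so that the ranks $i_t$ of the $m+2$ entries are at most $i$. By Lemma 3.1, $z$ satisfies the columns in every $J_t$. Therefore

$$|V(z)\cap F_t|\le\frac{\lambda N_{i_t}}{s_{i_t}}=\frac{N_{i_t-1}}{m+2}\le\frac{N_{i-1}}{m+2}.$$

Since $z$ is a convex combination of the $z_t$, the $m+2$ sets $F_t$ cover $V(z)$. □

### 3.3 The number of oracle calls

**Lemma 3.3** *At most $P_i$ points of rank $i$ are appended during an attempt.*

**Proof:** Let $\nu_i$ be the number of entries of rank $i$ just after Step 5. The vector $(\nu_1,\dots,\nu_k)$ increases lexicographically at every iteration, so it never repeats. When the point just appended has rank $i$, we have $\nu_i\ge1$, $\nu_1+\dots+\nu_i\le m+2$, and $\nu_j=0$ for $j>i$. There are $P_i$ such vectors. □

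We shall use one estimate twice. In the range (1.1) we have $h\to\infty$ and $h\le2\ln m$. So if $\kappa>0$ is fixed and $k'\sim\kappa\sqrt{\ell/h}$, then

$$k'\to\infty,\qquad \ln(m/k')=\tfrac12h+\tfrac12\ln h+O(1)\sim h/2.\tag{3.2}$$

**Theorem 3.1** *Algorithm 3.1 solves every problem $(D)$ with at most $5k(m+2)\lambda P_k$ oracle calls in expectation. In the range (1.1), this is at most $\exp((1+o(1))\sqrt{\ell h})$.*

**Proof:** By Lemma 3.3 and the inequality $P_ir_i\le2P_k$, an attempt makes at most $2k(m+2)\lambda P_k+1$ calls and appends at most $kP_k$ points. By the choice of $\lambda$, the hypothesis of Lemma 3.2 holds with probability at least $1/2$. In that case a point of rank 0 is feasible, so the algorithm stops during the attempt. This proves the first statement.

For fixed $\kappa>2$, (3.2) shows that the logarithm of the left side of (3.1) at $k'$ is asymptotic to $\kappa^2\ell/4>\ell$. Hence $k\le(2+o(1))\sqrt{\ell/h}$. Now $P_k$ increases with $k$, and $\ln P_k\le k\ln(e(m+1+k)/k)$. Using (3.2) again, we obtain $\ln P_k\le(1+o(1))\sqrt{\ell h}$.

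The other factors are polynomial in $m$, so it remains to check that $\ln m=o(\sqrt{\ell h})$. This is clear if $\ell\ge m$. Otherwise $h\ge\ln m$, and it follows from (1.1). □

Exact uniformity is not needed. If each violated column is returned with probability at least $1/(\mu|V(y)|)$, it suffices to multiply the sample sizes by $\lceil\mu\rceil$.

## 4 A FAMILY OF HARD PROBLEMS

We construct random feasibility problems, with $b=0$. The constraints are attached to the nodes of a tree, and each node has a random key. A point that does not match the key of a node satisfies all the constraints below that node, unless it crosses one of the node's walls. The key is disclosed by a single entry constraint. In §5 and §6 we repeat the constraints so that the oracle seldom discloses a key ahead of its turn.

### 4.1 The constraints

Fix integers $d\ge2$, $q\ge4$ and $k,g\ge1$. Take the complete $d$-ary tree of depth $k$, with its nodes in preorder: a node comes first, followed by the subtrees of its children from left to right. The words *before* and *after* refer to this order. Ancestors and descendants are always proper.

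Let $w$ be a node other than the root. We denote its parent by $\bar w$. Its *predecessor* $w^-$ is its previous sibling, or $\bar w$ if $w$ is a first child. Its *type* consists of its depth and its position among its siblings. Its *key* is a vector $\xi_w\in[q]^g$. The keys are independent and uniformly distributed.

Each of the $dk$ types has $g$ planar variables, so $2gdk$ coordinates of $y$ are used. Any further coordinates play no role. The nodes of one type use the same variables at finer and finer scales, as we now describe.

For $p\in\Re^2$ and $\alpha\in[q]$, let

$$\pi_\alpha(p):=p_2-2\alpha p_1+\alpha^2.$$

Each node $v$ will have a constant $\epsilon_v\in(0,\frac12]$, and each internal node a constant $M_v$. For $l\in[g]$, the node $w$ has an axis-parallel square $S_{w,l}$, equal to $[-1,1]^2$ if $w$ is the first node of its type. Let $\Phi_{w,l}$ be the scaling and translation that maps $S_{w,l}$ onto $[0,q^2+1]^2$.

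Write $\xi=\xi_{w,l}$ and $\epsilon=\epsilon_{\bar w}$. Consider the square with center $(\xi,\xi^2+\epsilon/(2g))$ and half-side $\epsilon/(6gq)$. It lies in $[0,q^2+1]^2$, and on it

$$\pi_\alpha\ge0\quad(\alpha\in[q]),\qquad \pi_\xi\le\epsilon/g.\tag{4.1}$$

Its preimage under $\Phi_{w,l}$ is a square $S'_{w,l}\subseteq S_{w,l}$. We use $S'_{w,l}$ as the $l$th square of the next node of the same type.

Let $\sigma_{w,l,\alpha}(y)$ be the value of $\pi_\alpha\circ\Phi_{w,l}$ at the $l$th planar variable of the type of $w$. Define affine functions of $y$ by

$$D_w:=\sum_{l=1}^g\sigma_{w,l,\xi_{w,l}},\qquad G_{\rm root}:=0,\qquad G_w:=D_w+gM_{\bar w}G_{\bar w}.$$

The node $w$ has the $gq$ *walls*

$$\sigma_{w,l,\alpha}+M_{\bar w}G_{\bar w}\ge0\qquad(l\in[g],\ \alpha\in[q])\tag{4.2}$$

and the *entry constraint*

$$D_w\le M_{\bar w}G_{w^-}+\epsilon_{\bar w}.\tag{4.3}$$

It remains to choose the constants. Put $\epsilon_v:=1/2$ at the leaves. Treat the internal nodes in order of decreasing depth, and from left to right within a depth. When we come to $v$, the squares of its children are already defined. Let $\Lambda_v\ge1$ bound every $|\sigma_{w,l,\alpha}|$ on $B$, for all children $w$ of $v$ and all choices of keys. Let $\epsilon_v^*$ be the least $\epsilon_w$ over these children, and set

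$$M_v:=g\Lambda_v/\epsilon_v^*,\qquad \epsilon_v:=\epsilon_v^*/(3gM_v)^d.\tag{4.4}$$

These constants do not depend on the keys.

### 4.2 Properties of the constraints

**Lemma 4.1** *For every choice of keys, the constraints have a solution in $B$. The walls of $w$ depend only on the keys of the nodes up to $\bar w$. The entry constraint of $w$ depends only on the keys of the nodes up to $w$.*

**Proof:** Choose each planar variable in the square $S'_{w,l}$ of the last node of its type. The squares are nested, so (4.1) gives $\sigma_{w,l,\alpha}\ge0$ and $D_w\le\epsilon_{\bar w}$ for all $w$. Then every $G_w$ is nonnegative, and (4.2) and (4.3) hold.

The squares $S_{w,l}$ depend only on the keys of earlier nodes of the same type, and those nodes come before $\bar w$. This gives the other statements. □

A constraint is *behind* $w$ if it belongs to a descendant of $w$ or is the entry constraint of the next sibling of $w$. If $u$ is a descendant of $v$, the *route* from $v$ to $u$ is the sequence $u,u^-,u^{--},\dots$, stopped just before it arrives at $v$. It consists of descendants of $v$.

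**Lemma 4.2** *The following statements hold at every $y\in B$.*

1. *If $G_w\ge1$, then all constraints behind $w$ are satisfied.*
2. *If $w$ is not a first child and its entry constraint is violated, then $G_{w^-}<\epsilon_{w^-}$.*
3. *If $G_v\le\epsilon_v$ and the entry constraints on the route from $v$ to $u$ are satisfied, then $G_u\le\epsilon_u<1$.*

**Proof:** We always have $D_u\le g\Lambda_{\bar u}=M_{\bar u}\epsilon^*_{\bar u}$. So the entry constraint of $u$ holds whenever $G_{u^-}\ge\epsilon^*_{\bar u}$. This proves part 2.

If $G_w\ge1$ and $u$ is a child of $w$, then the left side of every wall of $u$ is at least $M_w-\Lambda_w\ge1$. The function $G_u$ is a sum of $g$ of these left sides, so $G_u\ge1$. By induction the same is true for all descendants of $w$. Together with the first observation, this proves part 1.

For part 3, let $w_1,\dots,w_d$ be the children of $v$, and put $w_0:=v$. If the entry constraint of $w_\tau$ holds, then

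$$G_{w_\tau}\le M_vG_{w_{\tau-1}}+\epsilon_v+gM_v\epsilon_v.$$

Hence, if the first $\tau$ entry constraints hold, induction and (4.4) give $G_{w_\tau}\le(3gM_v)^\tau\epsilon_v\le\epsilon_{w_\tau}$. Repeat this at each depth between $v$ and $u$. □

A point $y$ *guesses* $w$ if it satisfies all the walls of $w$ and $G_w(y)<1$.

**Lemma 4.3** *Fix $y$ and the keys of all nodes before $w$. Then $y$ guesses $w$ with probability at most $(2/q)^g$.*

**Proof:** The walls of $w$ are fixed, and we may suppose that they hold. Let $f_l(\alpha)\ge0$ be the left side of (4.2). Since $G_w=\sum_lf_l(\xi_{w,l})$, a guess requires $f_l(\xi_{w,l})<1$ for every $l$.

Each $f_l$ is a monic quadratic in $\alpha$. If it were less than 1 at three elements of $[q]$, convexity would make it less than 1 at three consecutive elements. This is impossible, because $f_l(\alpha-1)+f_l(\alpha+1)=2f_l(\alpha)+2\ge2$. So at most two values of each $\xi_{w,l}$ permit a guess. □

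## 5 A LOWER BOUND FOR ALL METHODS

Take $g=1$, $T:=d^k$ and $q:=20dkT$. Since a method may query points outside $B$, we include the $2m$ constraints of the box among the columns. We divide the constraints into *classes*:

- an entry constraint at depth $i$ has class $i-1$;
- a wall at depth $i$ has class $2k-i$;
- a constraint of the box has class $2k$.

Thus the class of an entry constraint increases with depth, the class of a wall decreases with depth, and walls have higher classes than entry constraints.

Let $H\le2T(q+1)+2m$ be the number of constraints, and let $K:=10HT$. The problem contains $K^j$ copies of each constraint of class $j$. The columns are numbered in a way that does not depend on the keys.

Let $w_1,w_2,\dots$ be the nodes other than the root, in order. For $t\le T$, call a node *exposed at time $t$* if its parent is before $w_t$ but the node itself is not. In particular, $w_t$ is exposed. The parent of an exposed node is an ancestor of $w_t$, so at most $dk$ nodes are exposed.

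Let $\mathcal K_t$ consist of the box, the entry constraints of $w_1,\dots,w_t$, and the walls of all children of the root and of $w_1,\dots,w_t$. By Lemma 4.1, these constraints depend only on the first $t$ keys.

**Lemma 5.1** *Suppose that $y$ guesses no node exposed at time $t$. Then $V(y)\ne\emptyset$, and all constraints of highest class in $V(y)$ belong to $\mathcal K_t$.*

**Proof:** This is clear if $y\notin B$, so let $y\in B$. We first make an observation.

$(*)$ If $v$ is an ancestor of $w_t$ and $G_v\le\epsilon_v$, then $y$ violates a wall, or the entry constraint of a descendant of $v$.

Indeed, otherwise Lemma 4.2(3) gives $G_{w_t}<1$, and $y$ guesses $w_t$. Taking $v$ to be the root shows that $V(y)\neq\emptyset$.

Now suppose that $y$ violates a constraint outside $\mathcal K_t$, belonging to a node $u$. We find a violated constraint of higher class. The node $u$ is after $w_t$, so either $u$ or one of its ancestors is exposed.

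Suppose that an ancestor $w$ is exposed. By Lemma 4.2(1) we have $G_w<1$. As $w$ is not guessed, one of its walls is violated. That wall has a higher class than every constraint of $u$.

Suppose that $u$ is exposed. Its walls are in $\mathcal K_t$, so the violated constraint is its entry constraint. Since $w_t$ lies strictly between $\bar u$ and $u$, the node $u$ is not a first child. Lemma 4.2(2) gives $G_{u^-}<\epsilon_{u^-}$. If $u^-$ is exposed, one of its walls is violated. If not, $w_t$ lies strictly between $u^-$ and $u$, so it is a descendant of $u^-$, and $(*)$ applies with $v=u^-$. In either case we obtain a wall or a deeper entry constraint. □

**Lemma 5.2** *A method that makes fewer than $T$ calls finds a feasible point with probability at most $1/5$.*

**Proof:** Regard the output as one further query. Consider a restricted oracle that answers the $t$th query $y_t$ with a uniformly random column from $V(y_t)\cap\mathcal K_t$, and reports feasibility if there is none. Against this oracle, $y_t$ depends only on the first $t-1$ keys and on independent random choices. By Lemma 4.3, the probability that some $y_t$ guesses a node exposed at time $t$ is at most $Tdk\cdot2/q=1/10$.

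If $y_t$ makes no such guess, Lemma 5.1 shows that at most a fraction $H/K$ of the columns in $V(y_t)$ lie outside $\mathcal K_t$. The true and restricted oracles can then be coupled so that their answers differ with probability at most $H/K$. Over the whole run this contributes at most $TH/K=1/10$.

So with probability at least $4/5$, the two runs agree and there is no guess. The output is then infeasible, by Lemma 5.1. □

**Theorem 5.1** *In the range (1.1), for all sufficiently large $m$, there is a distribution on feasible problems $(D)$ with $m$ rows, $n$ columns and $b=0$ that has the following property. Every randomized method making at most $\exp(\frac14\sqrt{\ell h})$ calls finds a feasible point with probability at most $1/5$.*

**Proof:** Let $k:=\lfloor0.55\sqrt{\ell/h}\rfloor$ and $d:=\lfloor m/(2k)\rfloor$. By (3.2), $k\to\infty$ and $\ln d\sim h/2$. Thus

$$\ln T=k\ln d\sim0.275\sqrt{\ell h}.$$

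The numbers $d$, $k$ and $m$ are $T^{o(1)}$, so $H\le T^{2+o(1)}$ and $K\le T^{3+o(1)}$. The number of columns is at most $HK^{2k}$, whose logarithm is at most

$$(6+o(1))k^2\ln d=(0.9075+o(1))\,\ell.$$

We bring the number up to $n$ with constraints $0\le1$ and apply Lemmas 4.1 and 5.2. □

## 6 METHODS THAT KEEP EVERY COLUMN

### 6.1 Kelley's method

Kelley's method queries the lexicographically largest optimal solution of the restricted master, adds the returned column, and repeats.

**Theorem 6.1** *On every problem $(D)$, Kelley's method makes $O(m\sqrt{n\ln n})$ oracle calls in expectation.*

**Proof:** Let $y_1,\dots,y_T$ be the queries at which a column is returned, so $T\le n$, and let $n_t:=|V(y_t)|$.

By Helly's theorem, there is a set of at most $m+1$ columns whose restricted master has the same lexicographic solution as $(D)$, or is infeasible if $(D)$ is. Every $y_t$ violates a member of this set, and each member is returned at most once. Therefore

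$$\mathrm E\sum_t1/n_t\le m+1.\tag{6.1}$$

Let $u_j(t)$ be the sum of $1/n_{t'}$ over those $t'<t$ with $j\in V(y_{t'})$. For a fixed set $W$ of columns, consider the process that equals $\exp(\sum_{j\in W}u_j(t))$ until a column of $W$ is returned, and is zero afterwards. Since $(1-p)e^p\le1$, it is a nonnegative supermartingale starting at 1. So the probability that it ever exceeds $e^\lambda$ is at most $e^{-\lambda}$.

Take $\lambda:=(m+1)\ln(n+1)$. No column of $V(y_t)$ has been returned before time $t$. By Lemma 2.1, with probability at least $1-1/(n+1)$ we therefore have $\sum_{j\in V(y_t)}u_j(t)\le\lambda$ for all $t$.

Let $u_j:=u_j(T+1)$, so that $\sum_ju_j=T$. On the event just described,

$$\frac{T^2}{n}\le\sum_ju_j^2=\sum_t\frac1{n_t}\Big(1+2\sum_{j\in V(y_t)}u_j(t)\Big)\le(1+2\lambda)\sum_t\frac1{n_t}.$$

By (6.1) and Jensen's inequality, $\mathrm E\,T\le\sqrt{n(1+2\lambda)(m+1)}+1$. □

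### 6.2 A lower bound for cumulative methods

A cumulative method cannot violate a wall that it has seen, so much smaller multiplicities are enough. We use the problems of §4 with

$$q:=4,\qquad g:=4k\lceil\log_2d\rceil,\qquad K:=8d,\qquad R:=200g^2d^2k.$$

An entry constraint at depth $i$ has $K^i$ copies. A wall at depth $i$ has $W_i:=K^kR^{k+1-i}$ copies. A node at depth $i$ thus has at most $5gW_i$ columns, and the total number of columns is at most

$$10gd(KR)^k.\tag{6.2}$$

If $x$ has depth $i$, then its entry constraint and the constraints behind it together have at most

$$2K^i+5gW_i\sum_{t\ge1}(d/R)^t\le\frac{12gd\,W_i}{R}\le\frac{W_i}{16gdk}\tag{6.3}$$

copies.

Fix a cumulative method that always stops with a correct answer. We regard its output as a query, and end the run at the first feasible query.

We simulate the oracle while uncovering the keys in order, as late as possible. The root counts as uncovered. A node is now called *exposed* if it is covered and its parent is uncovered. A constraint is *screened* if it is behind an exposed node whose walls all hold at the current query. This can be decided from the uncovered keys.

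To answer a query, the simulation repeatedly draws a uniformly random column of the whole problem and treats it as follows.

- If the column is screened, it is discarded.
- Otherwise we uncover the keys up to $w$ if it is the entry constraint of $w$, or up to $\bar w$ if it is a wall of $w$. The column is returned if it is violated, and discarded if not.

If nothing is returned, the draws continue forever. At every moment the covered keys are independent of what has happened so far.

Let $\Gamma$ be the event that some query guesses a node that was covered when the query was made. Outside $\Gamma$, no screened constraint is violated, by Lemma 4.2(1). The simulation then agrees with the true oracle, implemented by rejection sampling from the same draws.

Apart from copies, there are at most $2d^k(4g+1)$ constraints, and none is returned twice. So there are at most $11gd^k$ queries. For large $k$, Lemma 4.3 gives

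$$\gamma:=\Pr(\Gamma)\le11gd^k\cdot2d^k\cdot2^{-g}\le2^{-k-2}.\tag{6.4}$$

Say that the root is *reached* at the start. Another node $w$ is *reached* if $w^-$ has been reached, the draw that uncovers $w$ is its entry constraint, and that constraint is returned. At that moment $w$ is the last uncovered node. All later queries satisfy the entry constraints on the route from the root to $w$.

**Lemma 6.1** *Given that an internal node $v$ is reached, with probability at least $1/2$ either all its children are reached or $\Gamma$ occurs.*

**Proof:** Let $v$ have depth $i$. Let $X$ be the set of children of $v$ and of its ancestors, so $|X|\le dk$. Once $v$ is reached, the parents of all these nodes are uncovered. We distinguish two kinds of draws.

(A) The entry constraint of the next sibling of $v$, or of the next sibling of an ancestor of $v$.

(B) The entry constraint of a node $x\in X$, or a constraint behind $x$, at a time when the query violates a wall of $x$.

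Let $w$ be a child of $v$ whose predecessor has just been reached. The entry constraint of $w$ is not screened, so almost surely some draw uncovers $w$. Suppose that this draw is of neither kind. We show that $w$ is reached or $\Gamma$ occurs.

The drawn constraint belongs to a node $u$ that is not before $w$. Let $x$ be the exposed node among $u$ and its ancestors, just before the draw. The parent of $x$ is before $w$ and has $u$ as a descendant. It is therefore an ancestor of $w$, and $x\in X$.

The constraint is neither screened nor of kind (B), so it is not behind any exposed node of $X$. It follows that $x=u$. The walls of $u$ would uncover nothing, so the constraint is the entry constraint of $u$. It also follows that $u^-$ is uncovered, so $u$ is the first covered child of its parent. Since the draw is not of kind (A), we have $u=w$.

The query satisfies the walls of $w$, because the draw is not of kind (B). It also satisfies the entry constraints on the route from the root to $w^-$. If it satisfies the entry constraint of $w$, then it guesses $w$, by Lemma 4.2(3). Otherwise that constraint is returned, and $w$ is reached.

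It remains to bound the two kinds of draws. For each child $w$, the probability that a draw of kind (A) comes before a draw of the entry constraint of $w$ is at most

$$(K+K^2+\dots+K^i)/K^{i+1}\le2/K.$$

Over the $d$ children this adds up to at most $1/4$.

By (6.3), the conditional probability that a draw is of kind (B) is at most $1/(16gdk)$ times the conditional probability that it is a violated wall of a node in $X$. Such a wall is not screened, so it is returned, and it is never violated again. There are at most $4gdk$ of these walls. Hence the expected number of draws of kind (B) is at most $1/4$. □

**Theorem 6.2** *For every $\delta>0$ there is a constant $C$ such that the following holds for all sufficiently large $n$ and all $m\ge(\ln n)^C$. Every cumulative method that always stops with a correct answer makes at least $n^{1/3-\delta}$ calls in expectation on some feasible problem with $m$ rows and $n$ columns.*

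**Proof:** Let $p_v$ be the probability that $v$ is reached. Lemma 6.1 gives $p_w\ge p_{\bar w}/2-\gamma$, so $p_w\ge2^{-k}-2\gamma$ for every leaf $w$. By (6.4), the probability that a given leaf is reached and $\Gamma$ does not occur is at least $2^{-k-2}$. Different leaves are reached by different calls. So the expected number of calls to the true oracle, averaged over the keys, is at least $(d/2)^k/4$.

Choose $\beta>0$ such that $1/(3+4/\beta)>1/3-\delta$, and put

$$d:=\lceil\ell^\beta\rceil,\qquad k:=\Big\lfloor\frac{\ell}{(3+4/\beta)\ln d}\Big\rfloor.$$

Then $k\to\infty$, both $k$ and $g$ are $O(\ell)$, and $KR=O(d^{3+3/\beta})$. For large $n$ the bound (6.2) is less than $n$, and we fill up with constraints $0\le1$. The number of variables used is $2gdk\le\ell^{\beta+3}$, so we may take $C=\beta+3$. Finally,

$$(d/2)^k/4=n^{1/(3+4/\beta)-o(1)}\ge n^{1/3-\delta}.\qquad\square$$

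## 7 CONCLUSIONS

In the range (1.1), we have determined the data-independent complexity of column generation with random pricing up to a constant factor in the exponent. It is $\exp(\Theta(\sqrt{\ln n\,\ln(m^2/\ln n)}))$, which is smaller than every positive power of $n$ and larger than every polynomial in $m$ and $\ln n$. When $m$ is also at least a suitable power of $\ln n$, every cumulative method needs a positive power of $n$, whichever vertex or center of the relaxation it queries.

Three questions remain. The constant in the exponent lies between $1/4$ and $1$, and we have not determined it. For cumulative methods, with $m$ a large power of $\ln n$, a gap remains between the exponents $1/3$ and $1/2$, and Theorem 6.2 does not cover methods that draw several columns at one point. Finally, both lower bounds assume that the oracle reports nothing but a column. We have not treated an oracle that also reports $|V(y)|$.
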